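# THE SAMPLE COMPLEXITY OF CAUSAL DISCOVERY FROM QUANTILE SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Pairwise Average Separation Score (PASS) identifies a causal graph when conditional dispersion does not decrease along edges. Its existing recovery guarantee is asymptotic and needs faithfulness, regular conditional quantiles, and moments of order $2\beta$, where $\beta$ is the exponent of the score. We determine the minimax sample size for this problem. Consider $p$ nodes of bounded in-degree, a score margin $\Delta$, moments of order $\beta\gamma$ with $\gamma>1$, and mechanisms resolved by tensor grids with $K$ cells. Under a mild restriction on $K$ when $\gamma>2$, exact recovery with error probability $\delta$ takes
$$n\asymp \Delta^{-\frac{\gamma}{\gamma-1}}\frac{K}{\log\big(e+K/\log(p/\delta)\big)}+\Delta^{-\max\{2,\frac{\gamma}{\gamma-1}\}}\log\frac p\delta$$
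observations. An explicit estimator attains this order. The same estimator is strongly consistent under moments of order $\beta$, without faithfulness or regularity assumptions. No estimator is consistent if only the moments of order below $\beta$ are assumed.

## 1 INTRODUCTION

A causal ordering can be read from observational data when residual uncertainty is constant or increasing along the graph (Chen et al., 2019; Gao et al., 2020; Rajendran et al., 2021). Anonymous (2027) measures this uncertainty by PASS, the mean $\beta$-th power distance between two conditional draws. This allows non-additive and heavy-tailed noise.

The main theorem of that paper, its Theorem 6.1, proves recovery in probability for a fixed faithful model and a threshold below the parent margin. It assumes continuous marginals, full support, continuous conditional distribution functions with unique quantiles, and finite $2\beta$-moments. The spline resolution follows a sequence that depends on the unknown distribution, and no sample size is given. We ask how many observations are needed and which assumptions are necessary.

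We make three contributions:

- **Finite-sample graph recovery.** We construct an estimator whose sample size is logarithmic in the number of nodes and sublinear in the number of cells needed to describe a mechanism. The two costs add rather than multiply.
- **Minimax optimality.** For bounded in-degree, we prove a lower bound that matches jointly in dimension, resolution, margin, and confidence. It holds even among models satisfying every assumption of the earlier theorem.
- **The exact moment threshold.** With a resolution schedule that does not depend on the distribution, finite $\beta$-moments give almost-sure recovery. The exponent $\beta$ cannot be lowered for any estimator.

## 2 Related Work

**Uncertainty-based causal discovery.** Our search selects sources first and minimizes over small conditioning sets, as Chen et al. (2019) do for linear models. Gao et al. (2020) extend variance ordering to nonparametric models. Rajendran et al. (2021) use Bregman information and a margin condition of the form adopted here. With equal scores and $s$-Hölder regressions, their sufficient sample size is $(p^2/(\Delta^2\delta))^{1+p/(2s)}$, which does not exploit sparsity. Recent source-first methods treat linear models with a known noise density (Shah et al., 2026) and sparse nonlinear additive-noise models (Kang et al., 2026). Like the latter, we take the parents to be a smallest set attaining the best score.

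**Optimal structure learning.** Matching bounds are known for equal-variance Gaussian graphs (Gao et al., 2022), certain models with feedback (Oh et al., 2026), and polyforests (Gao et al., 2025). The polyforest bounds are products of $\log p$ and a testing cost. Our bounds cover general graphs of bounded in-degree with non-additive noise and fractional moments.

**Large-alphabet estimation.** Logarithmic savings in the alphabet size go back to Valiant & Valiant (2011). We use the polynomial-approximation and moment-matching method of Jiao et al. (2015) and Wu & Yang (2016). Our Laguerre correction is modeled on the binomial smoothing of Orlitsky et al. (2016). Zeng et al. (2024) and Tan & Syrgkanis (2026) give corresponding lower and upper bounds for a treatment effect with discrete covariates. In distribution testing, Diakonikolas et al. (2018) show that high confidence can cost less than a factor $\log(1/\delta)$. Hardness of estimating a score does not imply hardness of recovering a graph, so our lower bound constructs nearly indistinguishable causal models with opposite edges.

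## 3 Structural Causal Models and Notation

Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$ with in-degree at most $q$. A structural causal model (SCM) sets $X_j=f_j(X_{\mathrm{Pa}(j)},\varepsilon_j)\in\mathbb R$, with measurable $f_j$ and independent $\varepsilon_j$. We observe $n$ i.i.d. copies of $X$. The nondescendants of $j$, excluding $j$, form the set $\mathrm{Nd}(j)$. A set is *ancestral* if it contains the parents of its members.

Fix $0<\beta\le1$. If $X_j'$ is a conditionally independent copy of $X_j$ given a $\sigma$-field $\mathcal F$, then PASS is
$$S(j\mid\mathcal F)=\mathbb E|X_j-X_j'|^\beta .$$
This equals the quantile definition by Proposition 4.2 of Anonymous (2027). We write $S(j\mid A)$ when conditioning on $X_A$, and put $\sigma_j=S(j\mid \mathrm{Pa}(j))$.

**Assumption 3.1 (Separation with margin $\Delta>0$).** *The scores $\sigma_j$ are finite, and:*

*(i) $\sigma_u\le\sigma_v$ for every edge $u\to v$;*

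*(ii) $S(j\mid A)\ge\sigma_j+\Delta$ whenever $A\subseteq\mathrm{Nd}(j)$, $|A|\le q$, and $\mathrm{Pa}(j)\not\subseteq A$.*

Part (i) is the edgewise condition of Anonymous (2027). Under that paper's hypotheses, part (ii) holds with $\Delta$ equal to its parent margin $c_{\rm par}$. To see this, apply its Theorem 5.2 to an ordering in which the predecessors of $j$ are $\mathrm{Nd}(j)$, and use (1) below. Part (ii) also admits unfaithful models, such as parity mechanisms.

## 4 PASS on Tensor Grids

### 4.1 PASS as a Conditional Variance

The following standard representation rests on the embedding of Schoenberg (1938).

**Proposition 4.1 (Hilbert-space representation).** *There is a continuous map $\phi$ from $\mathbb R$ to a separable Hilbert space with $\phi(0)=0$ and $\|\phi(x)-\phi(y)\|^2=|x-y|^\beta$. Suppose $\mathbb E|X_j|^\beta<\infty$, and put $\mu_{\mathcal F}=\mathbb E[\phi(X_j)\mid\mathcal F]$. For $\mathcal F\subseteq\mathcal G$,*
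$$S(j\mid\mathcal F)=2\mathbb E\|\phi(X_j)-\mu_{\mathcal F}\|^2,\qquad S(j\mid\mathcal F)-S(j\mid\mathcal G)=2\mathbb E\|\mu_{\mathcal G}-\mu_{\mathcal F}\|^2. \tag{1}$$

### 4.2 Resolution of a Mechanism

Let $\psi(x)=\frac12+\frac1\pi\arctan x$. The *level-$\ell$ intervals* are the $2^\ell$ sets on which $\lfloor 2^\ell\psi(x)\rfloor$ is constant. A *grid* $\nu\in\{0,1,\dots\}^p$ cuts coordinate $k$ at level $\nu_k$. For $K=2^b$, define
$$\mathcal N=\Big\{\nu:\ |\operatorname{supp}\nu|\le q,\ \textstyle\sum_k\nu_k\le b\Big\}.$$
Each grid in $\mathcal N$ has at most $K$ cells, so $K$ plays the role of a tensor-spline dimension. Counting gives
$$|\mathcal N|=\sum_{i\le q}\binom pi\binom bi\le\min\{(1+pb)^q,\ 2^b(ep/q)^q\}. \tag{2}$$

For $j\notin\operatorname{supp}\nu$, let $S(j\mid\nu)$ be PASS given the cell containing $X$. The *resolution loss* is
$$a_b=\max_j\ \min_{\nu\in\mathcal N:\ \operatorname{supp}\nu\subseteq\mathrm{Pa}(j)}\{S(j\mid\nu)-\sigma_j\}.$$
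It involves only the true parent sets and places no restriction on other conditional distributions.

**Proposition 4.2 (Resolution bounds).** *(i) If all $\beta$-moments are finite, then $a_b\to0$ as $b\to\infty$.*

*(ii) Suppose that, for some $\gamma>1$ and $\alpha>0$ and for all $j,x,x'$,*
$$\mathbb E|X_j|^{\beta\gamma}\le1,\qquad \mathbb E|f_j(x,\varepsilon_j)-f_j(x',\varepsilon_j)|^\beta\le\Lambda\|x-x'\|_\infty^\alpha .$$
*Then, for $0<\Delta\le1$, we have $a_b\le\Delta/4$ for some $K\le C\Delta^{-q\{1/\alpha+2/(\beta\gamma-\beta)\}}$, where $C$ depends only on $q,\alpha,\beta,\gamma,\Lambda$.*

Subject to the moment bound, part (ii) includes linear and Lipschitz location–scale models with Cauchy noise.

## 5 Identifiability from Grid Scores

We first show that approximate grid scores determine the graph. Throughout this section, assume finite $\beta$-moments and Assumption 3.1. Let $\widehat S$ be any array with
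$$|\widehat S(j\mid\nu)-S(j\mid\nu)|\le\zeta\qquad\text{for all }\nu\in\mathcal N,\ j\notin\operatorname{supp}\nu .$$
For $j\notin W$, define the ordering score
$$\widehat\Omega_{j,W}=\min\{\widehat S(j\mid\nu):\nu\in\mathcal N,\ \operatorname{supp}\nu\subseteq W\}.$$

### 5.1 Ordering Recovery

**Proposition 5.1 (Source selection).** *Suppose $a_b+2\zeta<\Delta$ and $W\ne V$ is ancestral. Every $j\notin W$ minimizing $\widehat\Omega_{j,W}$ has $\mathrm{Pa}(j)\subseteq W$.*

### 5.2 Parent Recovery

Given a threshold $t$, call $\nu\in\mathcal N$ *acceptable* for $(j,W)$ if $\operatorname{supp}\nu\subseteq W$ and $\widehat S(j\mid\nu)\le\widehat\Omega_{j,W}+t$.

**Proposition 5.2 (Parent selection).** *Let $W$ be ancestral, with $j\notin W$ and $\mathrm{Pa}(j)\subseteq W$. If*
$$a_b+2\zeta<\min\{t,\Delta-t\}, \tag{3}$$
*then every acceptable grid of smallest support size has support $\mathrm{Pa}(j)$.*

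## 6 Algorithm

We estimate PASS from pairs of observations that share a cell. Cells observed only once contain no pair, and we compensate for them by reweighting the other cells.

### 6.1 Score Estimator

Choose a truncation level $B>0$ and a confidence parameter $L\ge1$. Put $m=n/2$ and $D=\max\{1,\lfloor\log_9(K/L)\rfloor\}$. Draw $N\sim\mathrm{Poisson}(m)$ independently of the data and keep the first $N$ observations. If $N>n$, the procedure returns the empty graph.

Fix $(j,\nu)$ and let $N_c$ count the retained observations in cell $c$. Let $U_c$ be the average of $\min\{|X_j^{(i)}-X_j^{(i')}|^\beta,B\}$ over distinct pairs in that cell, with $U_c=0$ if $N_c\le1$. Define
$$\widehat S(j\mid\nu)=\frac1m\sum_c\{N_c-v(N_c)\}U_c,\qquad v(0)=0,\quad v(k)=\frac{(-2)^{k-1}}{D}\binom Dk\ \ (k\ge1). \tag{4}$$
The weights reduce the bias bound for sparse cells by the factor $D$.

### 6.2 The Grid-PASS Algorithm

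**Algorithm 1** Grid-PASS

**Given:** the data and parameters $q,K,B,L,t$.

- Compute the scores (4) and set $W\leftarrow\varnothing$.
- **while** $W\ne V$ **do**
  - *Ordering:* choose $j\notin W$ minimizing $\widehat\Omega_{j,W}$.
  - *Parents:* choose an acceptable $\nu$ of smallest support size, and set $\widehat{\mathrm{Pa}}(j)\leftarrow\operatorname{supp}\nu$.
  - Add $j$ to $W$.

**Return:** the graph $\widehat G$ with these parent sets.

Ties are broken in a fixed order. There are at most $p|\mathcal N|$ scores, each involving $O(n^2)$ pairs, so the running time is polynomial for fixed $q$. By Propositions 5.1 and 5.2 and induction, (3) implies $\widehat G=G$.

### 6.3 Sample Complexity and Consistency

For $\gamma>1$, let $\mathcal M$ be the class of SCMs on $p$ nodes with in-degree at most $q$ that satisfy Assumption 3.1 and
$$\max_j\mathbb E|X_j|^{\beta\gamma}\le1,\qquad a_b\le\Delta/4. \tag{5}$$
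After a common rescaling, every model covered by the consistency theorem of Anonymous (2027) lies in such a class with $\gamma=2$, by Proposition 4.2(i).

Let $n^*$ be the least $n$ for which some estimator, possibly randomized, satisfies $\sup_{\mathcal M}\mathbb P(\widehat G\ne G)\le\delta$. Put
$$\gamma'=\frac\gamma{\gamma-1},\qquad L_0=\log\frac p\delta,\qquad L_1=\log\frac{8p|\mathcal N|}\delta,$$
$$\Phi(L)=\Delta^{-\gamma'}\frac{K}{\log(e+K/L)}+\Delta^{-\max\{2,\gamma'\}}L .$$

**Theorem 6.1 (Minimax graph recovery).** *For each $\gamma>1$ there are $c,C,\Delta_0>0$, depending only on $\gamma$, with the following properties. Let $2\le q<p$, $K=2^b\ge32$, $0<\Delta\le\Delta_0$, and $0<\delta\le0.01$.*

*(i) Run Algorithm 1 with $t=\Delta/2$, $B=(2^{\gamma+4}/\Delta)^{1/(\gamma-1)}$, and $L=L_1$. If $n\ge C\Phi(L_1)$, then $\sup_{\mathcal M}\mathbb P(\widehat G\ne G)\le\delta$.*

*(ii) We have $n^*\ge c\Phi(L_0)$. This remains true if $\mathcal M$ is restricted to faithful models whose laws are finite mixtures of nondegenerate Gaussians.*

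*(iii) If $\gamma\le2$ or $K\le2^{p/\delta}$, then*
$$c\,\Phi(L_0)\le n^*\le Cq\,\Phi(L_0).$$

*(iv) If $p\ge6$ and $q\le\min\{b,p/2\}$, then also $n^*\ge c\Delta^{-\gamma'}q\log(p/q)$. If in addition $\gamma\le2$, then $\Phi(L_1)\le C(\log q)\,n^*$.*

The mixtures in (ii) have smooth positive densities and all moments finite. They therefore satisfy the regularity assumptions of Anonymous (2027), which consequently do not lower the minimax order for bounded $q$.

For that paper's moment order, $\gamma=2$, and bounded $q$, the theorem gives
$$n^*\asymp\frac1{\Delta^2}\left\{\frac K{\log(e+K/\log(p/\delta))}+\log\frac p\delta\right\}.$$
At fixed confidence, a graph on $e^{\sqrt K}$ nodes thus needs the same order of samples as a graph on three nodes. For the Hölder mechanisms of Proposition 4.2(ii) with bounded $q$, a sufficient sample size is $\mathrm{poly}(1/\Delta)+O(\Delta^{-\max\{2,\gamma'\}}\log(p/\delta))$, where the polynomial does not involve $p$.

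The exponent of $1/\Delta$ exceeds two exactly when $\gamma<2$, and it diverges as $\gamma\downarrow1$. The next theorem treats the endpoint.

**Theorem 6.2 (Moment threshold for consistency).**

*(i) Run Algorithm 1 with $q=p-1$, $b=\lfloor\frac12\log_2n\rfloor$, $B=n^{1/4}$, $L=2\log n$, and a fixed $t>0$. For every SCM with finite $\beta$-moments that satisfies Assumption 3.1 with some $\Delta>t$, almost surely $\widehat G=G$ for all large $n$.*

*(ii) Consider the faithful three-node SCMs that satisfy Assumption 3.1 with $q=2$ and $\Delta=1$ and have finite moments of every order $0<\beta'<\beta$. No sequence of estimators satisfies $\mathbb P(\widehat G=G)\to1$ for each of these models.*

Part (i) covers every model and threshold of the earlier consistency theorem, as well as discrete, singular, and unfaithful models. Both theorems are proved in Appendix C.

## 7 Conclusion

We have determined the minimax sample size for graph recovery from quantile separation at bounded in-degree. Moments of order $2\beta$ are the threshold for a $\Delta^{-2}$ sample size, and moments of order $\beta$ are the threshold for consistency. As in the earlier theorem, identification depends on relative scales, and the parent threshold requires a lower bound on the margin. Our optimality statement concerns the resolution classes $\mathcal M$, and we do not claim it for Hölder classes. For growing $q$ in the range of Theorem 6.1(iv), a gap of $O(\log q)$ remains when $\gamma\le2$, and up to $O(q)$ when $\gamma>2$.

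## AI USE STATEMENT

An AI model developed the results and wrote the text.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Appendices A–D contain all proofs.

## REFERENCES

Anonymous. Causal discovery from quantile separation. Submission to ICLR, 2027.

W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal variance assumption. *Biometrika*, 106, 2019.

L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Trans. Pattern Anal. Mach. Intell.*, 4, 1982.

I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. In *ICALP*, 2018.

M. Gao, Y. Ding, and B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. In *NeurIPS*, 2020.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. In *AISTATS*, 2022.

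M. Gao, Y. Wang, and B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 61, 2015.

B. Kang, D. Lee, E. Song, and G. Park. Local Fisher information enables sparse causal discovery. arXiv:2610.04291, 2026.

S. Oh, S. Han, and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

G. Rajendran, B. Kivva, M. Gao, and B. Aragam. Structure learning in polynomial time: Greedy algorithms, Bregman information, and exponential families. In *NeurIPS*, 2021.

I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44, 1938.

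R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48, 2020.

U. Shah, P. Birmpa, and R. Morrison. Learning non-Gaussian SEMs with conditional risk, and why the direction of recursion matters. arXiv:2610.14246, 2026.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62, 2016.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

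# APPENDIX

## A Properties of PASS on Grids

### A.1 Proof of Proposition 4.1

Let $\phi(x)$ be the function $\omega\mapsto c_\beta(e^{i\omega x}-1)|\omega|^{-(1+\beta)/2}$ in $L^2(\mathbb R;\mathbb C)$, regarded as a real Hilbert space. A change of variables gives $\|\phi(x)-\phi(y)\|^2=|x-y|^\beta$ for a suitable $c_\beta$. The expected squared distance between conditionally i.i.d. vectors is twice their expected conditional variance, which is the first identity. The second is Pythagoras' theorem. □

### A.2 Proof of Proposition 4.2

Cut each parent of $j$ at level $\ell$. The resulting $\sigma$-fields increase to $\sigma(X_{\mathrm{Pa}(j)})$. Hence the projections of $\phi(X_j)$ converge in $L^2$, and (1) gives (i).

For (ii), put $\mu(x)=\mathbb E\phi(f_j(x,\varepsilon_j))$. Jensen's inequality gives $\|\mu(x)-\mu(x')\|^2\le\Lambda\|x-x'\|_\infty^\alpha$. Let $\theta\in[2^{-\ell},1/4]$ be a power of two. Call a cell *inner* if $\psi(x_k)\in[\theta,1-\theta)$ for all parents $k$.

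On this range $(\psi^{-1})'\le\theta^{-2}$, so inner cells have diameter at most $2^{-\ell}\theta^{-2}$. Since $\tan(\pi\theta)\le4\theta$, Markov's inequality bounds the total probability of the other cells by $q(4\theta)^{\beta\gamma}$. Approximate $\mu$ by one of its values on each inner cell and by zero elsewhere. By (1) and Hölder's inequality,
$$a_{q\ell}\le2\Lambda(2^{-\ell}\theta^{-2})^\alpha+2q(4\theta)^{\beta\gamma-\beta}.$$
Take $\theta\asymp\Delta^{1/(\beta\gamma-\beta)}$ and $2^{-\ell}\asymp\theta^2\Delta^{1/\alpha}$, with sufficiently small constants. □

## B Proofs of Identifiability Results in Section 5

If $W$ is ancestral and $j\notin W$, then $W\subseteq\mathrm{Nd}(j)$. The local Markov property gives $S(j\mid\mathrm{Nd}(j))=\sigma_j$. By (1) and Assumption 3.1(ii), every $\nu\in\mathcal N$ supported in $W$ satisfies
$$\widehat S(j\mid\nu)\ge\sigma_j-\zeta+\Delta\,\mathbf 1\{\mathrm{Pa}(j)\not\subseteq\operatorname{supp}\nu\}. \tag{6}$$
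By the definition of $a_b$, each $j$ also has a grid $\nu^j\in\mathcal N$ supported in $\mathrm{Pa}(j)$ with
$$\widehat S(j\mid\nu^j)\le\sigma_j+a_b+\zeta. \tag{7}$$

### B.1 Proof of Proposition 5.1

Suppose $\mathrm{Pa}(j)\not\subseteq W$. Following parents outside $W$ leads to an ancestor $u\notin W$ of $j$ with $\mathrm{Pa}(u)\subseteq W$. Assumption 3.1(i) gives $\sigma_u\le\sigma_j$. By (6) and (7),
$$\widehat\Omega_{u,W}\le\sigma_u+a_b+\zeta<\sigma_j+\Delta-\zeta\le\widehat\Omega_{j,W},$$
so $j$ is not a minimizer. □

### B.2 Proof of Proposition 5.2

Equations (6) and (7) give $\sigma_j-\zeta\le\widehat\Omega_{j,W}\le\sigma_j+a_b+\zeta$. Since $a_b+2\zeta<t$, the grid $\nu^j$ is acceptable. Since $a_b+2\zeta<\Delta-t$, (6) shows that the support of every acceptable grid contains $\mathrm{Pa}(j)$. The smallest acceptable support is therefore $\mathrm{Pa}(j)$. □

## C Proofs of Recovery Results

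Lemmas C.1–C.4 are proved in Appendix D. In Sections C.1–C.3, implied constants depend only on $\gamma$, and $\Delta_0\le1$ is taken sufficiently small.

### C.1 Proof of Theorem 6.1(i)

Extend the sample to an infinite i.i.d. sequence, so that (4) is defined for every $N$. This changes the procedure only when $N>n$, which has probability at most $(e/4)^{n/2}\le e^{-n/6}$.

**Lemma C.1 (Score error).** *Fix $(j,\nu)$ and put $h=\min\{|X_j-X_j'|^\beta,B\}$, where $X_j'$ is a conditionally independent copy given the cell. For any distribution, with probability at least $1-4e^{-L}$,*
$$|\widehat S(j\mid\nu)-\mathbb Eh|\le2\sqrt{\frac{7L\,\mathbb Eh^2}m}+\frac{10BL}m+\frac{2BK}{mD}. \tag{8}$$

Subadditivity of $|\cdot|^\beta$, Minkowski's inequality, and (5) give $\mathbb E|X_j-X_j'|^{\beta\gamma}\le2^\gamma$. Therefore
$$0\le S(j\mid\nu)-\mathbb Eh\le2^\gamma B^{1-\gamma}=\Delta/16,\qquad\mathbb Eh^2\le4B^{(2-\gamma)_+}.$$
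Moreover,
$$B/\Delta\asymp\Delta^{-\gamma'},\qquad B^{(2-\gamma)_+}/\Delta^2\asymp\Delta^{-\max\{2,\gamma'\}},\qquad D\asymp\log(e+K/L_1).$$
Thus $n\ge C\Phi(L_1)$ makes the right side of (8) smaller than $\Delta/16$ and gives $e^{-n/6}\le\delta/2$. The probability that (8) fails for some pair is at most $4p|\mathcal N|e^{-L_1}=\delta/2$. Outside these events we may take $\zeta<\Delta/8$, so (3) holds. □

### C.2 Proof of Theorem 6.1(ii)

We build the hard models from independent three-node blocks $(Z,X,Y)$. Let $G_+$ have edges $Z\to X$, $Z\to Y$, and $X\to Y$. Let $G_-$ reverse the last edge.

Fix $H\ge35$ and $\eta>0$, and define $R$ by $(2R)^\beta=2H$. Then $H\le R^\beta\le2H$. If $\xi$ is a fair sign, the variable $R\xi$ has PASS equal to $H$. The variable $Z\in(-1,1)$ takes the following values, called atoms, with probabilities proportional to their weights.

| Atom of $Z$ | Weight | Conditional law of $(X,Y)$ |
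|---|---|---|
| bulk | $1$ | $(0,0)$ |
| first anchor | $\eta$ | $(R\xi,R\xi)$ |
| second anchor | $\eta$ | $(R\xi,-R\xi)$ |
| atoms $z$ of type $+$ | $u_+$ in total | $(Rs_z,R\xi)$ |
| atoms $z$ of type $-$ | $u_-$ in total | $(R\xi,Rs_z)$ |

Each $s_z\in\{\pm1\}$ is a parameter of the model, whereas $\xi$ is drawn afresh for every observation. The anchors make all three edges detectable, and the sign of $u_+-u_-$ sets the direction between $X$ and $Y$.

Place the atoms at fixed interior points of distinct level-$(b-1)$ intervals. There are $K/4$ such intervals in $[-1,1)$. Write $w=2\eta+u_++u_-$. Call the block *admissible for $G_\pm$* if
$$\eta H=4\Delta,\qquad3\eta\le\pm(u_+-u_-)\le15\eta,\qquad w(2H)^\gamma\le\tfrac12. \tag{9}$$

**Lemma C.2 (Validity of the blocks).** *Add independent $N(0,\tau^2)$ noise to each coordinate of a block admissible for $G_\pm$. For all small $\tau>0$, the result is the law of a faithful SCM on $G_\pm$ satisfying Assumption 3.1 and (5).*

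A *Poisson sample of intensity $m$* contains, independently for each atom, a Poisson number of observations with mean $m$ times its weight. In this subsection $m$ is a free parameter. The *overlap* of two laws is one minus their total variation distance.

**Lemma C.3 (From one block to the graph).** *Let $\Pi_\pm$ be finitely supported priors on blocks admissible for $G_\pm$. Suppose $m\ge8L_0$ and the two mixture laws of a Poisson sample of intensity $m$ have overlap at least $\frac14e^{-L_0/10}$. Then $n^*>m/2$, even for the restricted class in (ii).*

We use two choices of scale, always with $\eta=4\Delta/H$. The *light* choice is $H=35$, for which $\eta\asymp\Delta$. The *heavy* choice is
$$H=(136\cdot2^\gamma\Delta)^{-1/(\gamma-1)},\qquad\text{for which}\quad\eta\asymp\Delta^{\gamma'},\quad17\eta(2H)^\gamma=\tfrac12 .$$
Here $H\ge35$ because $\Delta_0$ is small.

**The dimension term.** Take one atom of each type, both with $s_z=1$. Give them weights $(u+3\eta,u)$ under $\Pi_+$ and $(u,u+3\eta)$ under $\Pi_-$. Put $d=(\sqrt{u+3\eta}-\sqrt u)^2$.

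The Hellinger affinity of the two Poisson samples is $e^{-md}$. By Cauchy–Schwarz, their overlap is at least half its square. Lemma C.3 therefore applies with $m=L_0/(20d)$, provided that (9) holds and $d\le1/160$. For small $\Delta_0$, both conditions hold in each of the following cases.

- With the heavy choice and $u=0$, we have $d=3\eta$. Hence $n^*\gtrsim L_0\Delta^{-\gamma'}$.
- With the light choice and $u=70^{-\gamma}/8$, we have $d\le9\eta^2/(4u)$. Hence $n^*\gtrsim L_0\Delta^{-2}$.

**The resolution term.** We may assume that $K/L_0$ exceeds a large absolute constant. Otherwise the first case above already bounds this term. Put $J=K/8$ and $r=\lceil\log(20J/L_0)\rceil$. Then $J+3\le K/4$ and
$$J\ge51200\,r^4L_0. \tag{10}$$

**Lemma C.4 (Moment matching).** *Let $\lambda_0=1/(128r)$. There is a finitely supported signed measure $\rho$ on $(0,r/16]$, with Jordan decomposition $\rho_+-\rho_-$, such that $|\rho|$ has mass at most one and*
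$$\int\lambda\,d\rho\ge\frac{\lambda_0}4,\qquad\int\lambda\,d|\rho|\le\frac{3\lambda_0}4,\qquad\sum_{k\ge2}\left|\int\frac{e^{-\lambda}\lambda^k}{k!}\,d\rho\right|\le e^{-r}.$$

Use the heavy choice and set $m=J\lambda_0/(15\eta)$. By (10), $m\ge8L_0$. Define a prior $\widetilde\Pi_+$ by treating $J$ atoms independently. An atom has type $\pm$ and weight $\lambda/m$ with probability $\rho_\pm(\{\lambda\})$, and otherwise has weight zero. Its sign $s_z$ is fair and independent. Define $\widetilde\Pi_-$ by exchanging the two types.

Consider the Poisson sample at one of these atoms. Its size has the same law under both priors. If the size is one, the observation is uniform on $\{\pm R\}^2$ for either type, because $s_z$ is fair. On samples of size $k\ge2$, the two mixture laws differ by $\int e^{-\lambda}\lambda^k/k!\,d\rho$ times a difference of two probability measures. By Lemma C.4, the overlap at this atom is at least $1-e^{-r}$.

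The bulk and anchor samples have the same law under both priors. The overlap of product laws is at least the product of the overlaps. Hence the total overlap is at least
$$(1-e^{-r})^J\ge\exp(-2Je^{-r})\ge e^{-L_0/10}.$$

It remains to enforce admissibility. Under $\widetilde\Pi_+$, both $m(u_+-u_-)$ and $m(u_++u_-)$ are sums of $J$ independent terms in $[-r/16,r/16]$. Hoeffding's inequality, Lemma C.4, and (10) give
$$m(u_+-u_-)\ge J\lambda_0/5,\qquad m(u_++u_-)\le J\lambda_0,$$
except with probability $2\exp\{-J/(51200r^4)\}\le2e^{-L_0}$. These inequalities say that $u_+-u_-\ge3\eta$ and $u_++u_-\le15\eta$, so they imply (9).

Let $\Pi_+$ be $\widetilde\Pi_+$ conditioned on this event, and define $\Pi_-$ symmetrically. Conditioning lowers the overlap by at most $4e^{-L_0}$. Since $L_0\ge\log300$, the overlap remains above $\frac14e^{-L_0/10}$. Lemma C.3 gives
$$n^*>\frac m2\asymp\Delta^{-\gamma'}\frac K{\log(e+K/L_0)} .$$
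The largest of the three lower bounds is at least $c\Phi(L_0)$. □

### C.3 Proof of Theorem 6.1(iii) and (iv)

For $a\ge1$ and $x\ge0$,
$$\log(e+x)\le(1+\log a)\log(e+x/a). \tag{11}$$
Hence the increasing function $\Phi$ satisfies $\Phi(aL)\le a\Phi(L)$. If $b\le p/\delta$, then (2) gives $L_1\lesssim qL_0$, and (iii) follows from (i) and (ii).

Now let $\gamma\le2$, and put $L_2=L_0+q\log(ep/q)\lesssim qL_0$. By (2), $L_1\lesssim\max\{L_2,b\}$. Also $\Phi(b)\lesssim\Delta^{-\gamma'}K/b\lesssim\Phi(L_2)$. Thus $\Phi(L_1)\lesssim\Phi(L_2)\lesssim q\Phi(L_0)$, which completes (iii).

For (iv), use the heavy choice of $H$ and $\eta$ and a small $\tau>0$. Take independent roots $Z_0,\dots,Z_{p-2}\in\{\pm\tau\}$, where $\mathbb P(Z_0>0)=\eta$ and the other signs are fair. For a set $A\subseteq\{1,\dots,p-2\}$ of size $q-1$, let
$$Y=R\,\mathbf 1\{Z_0>0\}\prod_{k\in A}\operatorname{sign}(Z_k)+\tau\xi .$$

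Every root has score at most $\sigma_Y=(2\tau)^\beta/2$. Conditioning on all roots except one member of $A$ gives $Y$ a score tending to $\eta H$ as $\tau\downarrow0$. Omitting $Z_0$ instead gives the limit $2\eta(1-\eta)R^\beta\ge\eta H$. Since $\eta H=4\Delta$, Assumption 3.1 holds for small $\tau$. Cutting each parent at level one gives $a_b=0$, and $\eta(2H)^\gamma<1/2$ gives the moment bound. These models therefore lie in $\mathcal M$.

Let $A$ be uniform. Given the roots, an observation depends on $A$ only when $Z_0>0$, and then only through one bit. The mutual information between $A$ and the sample is thus at most $n\eta\log2$. The number of choices is $\binom{p-2}{q-1}\ge\max\{4,(p/q)^{q/2}\}$. Fano's inequality yields $n^*\gtrsim\eta^{-1}q\log(p/q)$.

Finally, for $\gamma\le2$, inequality (11), part (ii), and this bound give
$$\Phi(L_1)\lesssim\Phi(L_2)\lesssim(\log q)\,\Phi(L_0)+\Delta^{-\gamma'}q\log(ep/q)\lesssim(\log q)\,n^*.\qquad\square$$

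### C.4 Proof of Theorem 6.2

**Part (i).** Subadditivity gives, uniformly over grids,
$$0\le S(j\mid\nu)-\mathbb Eh\le2\,\mathbb E(|X_j|^\beta-B/2)_+\longrightarrow0 .$$
Since $\mathbb Eh^2\le\sqrt n$ and $K\le\sqrt n$, the right side of (8) also tends to zero uniformly. The exceptional probabilities are at most $4p(1+pb)^{p}n^{-2}+e^{-n/6}$, which is summable. By the Borel–Cantelli lemma, almost surely $N\le n$ eventually and the maximal score error tends to zero. Proposition 4.2(i) gives $a_b\to0$, so (3) eventually holds.

**Part (ii).** We use a diagonal argument in which a finely oscillating function imitates noise. This device appears in Devroye (1982) and Shah & Peters (2020).

Take $H=35$ and $\eta=1/8$. Start with the bulk, the anchors, and one atom of type $+$ with weight $3\eta$. Choose disjoint intervals $I_1,I_2,\dots\subset(-1,1)$ avoiding these atoms. Region $I_i$ will have weight $w_i\le\eta2^{-i}$. Within it, $Z$ is uniform, $Y=0$, and $X=\pm R_i$, where $w_i(2R_i)^\beta/2=6\eta H$. Call the region *random* if the sign of $X$ is fair and independent of $Z$. Call it *determined* if that sign is a fixed function $g_i(Z)$.

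Let $P_i$ have regions $1,\dots,i-1$ determined, region $i$ random, and no later regions. Let $P_\infty$ have all regions determined. In each model the total weight $T$ is at most $1+6\eta<2$, and the bound (12) in Appendix D.2 gives $TS(Z)\le24\eta$. Direct calculation gives
$$\begin{aligned}P_i:&\quad TS(Y\mid Z)=5\eta H,&TS(X\mid Y,Z)&=6\eta H,\\P_\infty:&\quad TS(X\mid Z)=2\eta H,&TS(Y\mid X,Z)&=3\eta H.\end{aligned}$$
Thus Assumption 3.1(i) holds for $P_i$ with graph $G_-$, and for $P_\infty$ with graph $G_+$.

By (13) in Appendix D.2, all margins for bounded responses are at least $\eta H/2>1$. The only unbounded response is $X$ under $P_\infty$, for which $S(X)\ge\mathbb P(X=0)\,\mathbb E|X|^\beta=\infty$. So Assumption 3.1(ii) holds. Faithfulness follows from the observation after (13). For $\beta'<\beta$, the sum $\sum_iw_iR_i^{\beta'}$ is a constant multiple of $\sum_iw_i^{1-\beta'/\beta}<\infty$. All these models therefore belong to the stated class.

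Suppose $\widehat G_n$ is consistent on that class. Set $n_0=1$ and proceed inductively. Put $w_i=\eta2^{-i}/n_{i-1}$, and choose $n_i>n_{i-1}$ with $P_i(\widehat G_{n_i}=G_-)\ge0.9$. Split $I_i$ into $10n_i^2$ equal pieces, and let $g_i$ take independent fair signs on them.

Averaged over $g_i$, a sample of size $n_i$ with region $i$ determined can be coupled to equal a sample from $P_i$ unless two observations share a piece. This exception has probability at most $0.1$. Fix a realization of $g_i$ for which the estimator returns $G_-$ with probability at least $0.8$.

The later regions have total weight at most $1/(16n_i)$. Conditioning $P_\infty$ on their complement gives the model just fixed. Hence $P_\infty(\widehat G_{n_i}=G_-)\ge0.8-1/16$ for every $i$. This contradicts consistency, because the graph of $P_\infty$ is $G_+$. □

## D Auxiliary Results

### D.1 Proof of Lemma C.1

Discard cells of probability zero. The samples in different cells are independent, and $N_c$ is Poisson with mean $\lambda_c=m\,\mathbb P(X\in c)$. Let $\theta_c$ and $\kappa_c$ be the conditional means of $h$ and $h^2$ in cell $c$, so that $\theta_c^2\le\kappa_c\le B^2$.

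The weight $k-v(k)$ vanishes for $k\le1$. We may therefore redefine $U_c=\theta_c$ when $N_c\le1$ without changing (4). Then $\mathbb E[U_c\mid N_c]=\theta_c$ and
$$m\widehat S=\Sigma_1-\Sigma_2,\qquad\Sigma_1=\sum_cN_cU_c,\qquad\Sigma_2=\sum_cv(N_c)U_c,\qquad\mathbb E\Sigma_1=m\,\mathbb Eh .$$

**The main term.** Given $N_c=k\ge2$, the statistic $U_c$ is an average over permutations of means of $\lfloor k/2\rfloor$ independent pair values (Hoeffding, 1963). Let $|s|\le1/(3B)$. We use Jensen's inequality, the bound $k/\lfloor k/2\rfloor\le3$, and $e^z\le1+z+z^2$ for $|z|\le1$. They give
$$\mathbb E[e^{skU_c}\mid N_c=k]\le e^{ky},\qquad y=s\theta_c+3s^2\kappa_c .$$
This also holds for $k\le1$. We have $|y|\le1$ and $y^2\le2s^2\kappa_c+18s^4\kappa_c^2\le4s^2\kappa_c$. Hence
$$\log\mathbb Ee^{sN_cU_c}\le\lambda_c(e^y-1)\le\lambda_c(s\theta_c+7s^2\kappa_c).$$
Summing over cells gives $\log\mathbb Ee^{s(\Sigma_1-\mathbb E\Sigma_1)}\le As^2$, where $A=7m\,\mathbb Eh^2$. Chernoff's bound with $|s|=\min\{\sqrt{L/A},1/(3B)\}$ shows that
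$$|\Sigma_1-\mathbb E\Sigma_1|\le2\sqrt{AL}+3BL$$
except with probability $2e^{-L}$.

**The correction.** The Laguerre polynomial $\mathcal L_D(x)=\sum_{k=0}^D\binom Dk(-x)^k/k!$ satisfies $|\mathcal L_D(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, (7.21.3)). Thus
$$|\mathbb Ev(N_c)|=\frac{e^{-\lambda_c}|1-\mathcal L_D(2\lambda_c)|}{2D}\le\frac1D,\qquad|\mathbb E\Sigma_2|\le\frac{BK}D .$$
Since $|v(k)|\le3^D/(2D)$, Hoeffding's inequality gives
$$|\Sigma_2-\mathbb E\Sigma_2|\le\frac{3^DB}D\sqrt{KL/2}$$
except with probability $2e^{-L}$. If $K\ge9L$, then $3^D\le\sqrt{K/L}$ and the right side is at most $BK/D$. Otherwise $D=1$ and it is at most $7BL$. Adding the bounds proves (8). □

### D.2 Proof of Lemma C.2

Successive conditional quantile transforms represent any law on $\mathbb R^3$ as an SCM on either $G_+$ or $G_-$. We check the remaining conditions first without noise.

**Consequences of the bulk and anchors.** This paragraph applies to any law with $|Z|<1$ that contains the bulk and both anchors and has total weight $T\le2$. Two independent copies of $Z$ differ with probability at most $2(T-1)/T$, and $|Z-Z'|^\beta\le2$. Hence
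$$TS(Z)\le4(T-1). \tag{12}$$
If $\mathbb E|Y|^\beta<\infty$, we claim that
$$\min\{S(Y\mid Z)-S(Y\mid X,Z),\ S(Y\mid X)-S(Y\mid X,Z),\ S(Y)-S(Y\mid Z)\}\ge\eta H/2. \tag{13}$$
By symmetry, the same statement holds with $X$ and $Y$ exchanged.

Put $g=\{\phi(R)+\phi(-R)\}/2$. Then $\|\phi(\pm R)-g\|^2=H/2$ and $\|g\|^2=R^\beta-H/2\ge H/2$. We apply (1) together with $\|x-z\|^2+\|y-z\|^2\ge\|x-y\|^2/2$.

- On the anchors, $\mu_Z=g$ and $\mu_{X,Z}=\phi(\pm R)$. So the first difference is at least $2\eta H/T$.
- For each $x=\pm R$, the event $X=x$ meets each anchor with probability $\eta/(2T)$. On these two events $\mu_{X,Z}$ equals $\phi(x)$ and $\phi(-x)$, while $\mu_X$ is the same. So the second difference is at least $2\eta H/T$.
- We have $\mu_Z=0$ on the bulk and $\mu_Z=g$ on the anchors. Both events have probability at least $2\eta/T$. So the third difference is at least $\eta H/T$.

This proves (13). Without any moment assumption, the same events show that each pair of variables is dependent given the third, and that $Z$ is dependent on each of $X$ and $Y$. In all our three-node constructions, the events $X=0$ and $Y\ne0$ are disjoint and have positive probability, so $X$ and $Y$ are also dependent. These laws are therefore faithful to both complete graphs.

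**The edgewise and moment conditions.** By symmetry, consider a block admissible for $G_+$. Its total weight is $T=1+w\le2$, and
$$TS(X\mid Z)=H(2\eta+u_-),\qquad TS(Y\mid X,Z)=Hu_+ .$$
By (9) and (12), $TS(Z)\le4(17\eta+2u_-)\le34(2\eta+u_-)$. Since $H\ge35$ and $u_+\ge u_-+3\eta$,
$$S(Z)<S(X\mid Z)<S(Y\mid X,Z).$$
By (13), all margins are at least $2\Delta$. The $\beta\gamma$-moments of $X$ and $Y$ are at most $w(2H)^\gamma\le1/2$, and that of $Z$ is below one.

**Adding noise.** We show that every score converges to its noiseless value as $\tau\downarrow0$. By (1), $\sqrt{S/2}$ is the $L^2$ distance from the embedded response to a subspace. Noise in the response therefore changes it by $o(1)$.

Noise in the conditioning variables cannot decrease this distance, because the noise is independent of the block. It increases the distance by only $o(1)$. Indeed, the noiseless conditioning variables can be decoded with error probability tending to zero and then substituted into the bounded noiseless regression function.

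The same argument applies when $Z$ is cut at level $b-1$ and, for the response $Y$, the variable $X$ is cut at level one. The interval decodes $Z$. The variable $X$ is zero on the bulk and is determined by its sign elsewhere. Hence $a_b\to0$ as $\tau\downarrow0$.

The moments converge as well, so all the strict inequalities above persist for small $\tau$. Positivity of the differences in (13) and its mirror image preserves five of the six pairwise dependences. The marginal dependence of $X$ and $Y$ persists because weak limits of product laws are product laws. The noisy block is therefore faithful. □

### D.3 Proof of Lemma C.3

Let $n\le m/2$. Given the block, a randomly ordered Poisson sample consists of a $\mathrm{Poisson}(mT)$ number of i.i.d. observations, where $T\ge1$. It has fewer than $n$ observations with probability at most $e^{-m/8}\le e^{-L_0}$. Any test based on $n$ observations thus gives a test based on the Poisson sample, with the sum of errors increased by at most $2e^{-L_0}$.

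The least possible sum of errors equals the overlap. Since $L_0\ge\log300$, the overlap $\omega_n$ of the two $n$-sample mixtures satisfies
$$\omega_n\ge\tfrac14e^{-L_0/10}-2e^{-L_0}\ge40e^{-L_0}=40\delta/p .$$
Choose one $\tau$ for which Lemma C.2 holds throughout both finite supports. Adding the noise cannot decrease the overlap.

Form $\lfloor p/3\rfloor\ge p/5$ independent blocks. For each, draw a fair label $\pm$ and then a model from $\Pi_\pm$. Make any remaining nodes isolated centered Gaussians of small variance. Conditioning on other blocks affects neither scores nor conditional independence within a block. Every resulting model is therefore a faithful Gaussian mixture in $\mathcal M$.

The graph determines all the labels, and their posterior is a product. The average probability of exact recovery is consequently at most
$$(1-\omega_n/2)^{\lfloor p/3\rfloor}\le e^{-4\delta}<1-\delta .\qquad\square$$
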